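\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
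\numberwithin{equation}{section}

\title[Scalar subordination for self-adjoint polynomials]
{Scalar subordination for self-adjoint polynomials in bounded free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 46L54. Secondary: 47A56.}
\keywords{Free probability, subordination, conditional expectation, linearization}

\begin{document}

\begin{abstract}
Lehner and Szpojankowski expressed the conditional expectation of the resolvent of a polynomial $P$ in free random variables through a matrix pencil, and left open whether the matrix governing it is diagonalizable. Let $P$ be a self-adjoint polynomial in bounded self-adjoint free variables. We prove that for non-real $z$ outside a discrete set, the conditional expectation of $(z-P)^{-1}$ onto any subset of the variables is represented by a direct sum of irreducible pencils. For a single variable $a_1$ it is therefore a finite sum $c_0(z)+\sum_j c_j(z)(\omega_j(z)-a_1)^{-1}$ with scalar subordination functions $\omega_j$. If all variables have infinite spectrum, the signature of the free derivative of $P$ counts the $\omega_j$ in each half-plane, and for large $z$ the matrix of Lehner and Szpojankowski is diagonalizable whenever the linearization is minimal. For large $z$ the decomposition extends to generic non-self-adjoint polynomials, but not to all of them: arbitrarily large Jordan blocks can be unavoidable.
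\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Outline}

Subordination entered free probability through the work of Voiculescu \cite{V93} and Biane \cite{Bi}. For free self-adjoint $a$ and $b$ it provides an analytic self-map $\omega$ of the upper half-plane with
\begin{equation}\label{eq:biane}
\E_a[(z-a-b)^{-1}]=(\omega(z)-a)^{-1}.
\end{equation}
Its operator-valued version \cite{V00,BB}, combined with linearization, gives the distribution of any self-adjoint polynomial in free variables \cite{BMS} and the outliers of the corresponding random matrix models \cite{BBC}. In this setting the subordination function is a matrix.

Lehner and Szpojankowski \cite{LS} used Boolean cumulants to compute the conditional expectation of the resolvent of an arbitrary polynomial onto an arbitrary subset of the variables; see \cite{CLS} for the conditionally free case. Their answer is a linearization. They point out in \cite[Remark 1.5]{LS} that it would reduce to finitely many scalar subordination functions if a certain matrix could be diagonalized, and they leave this question open.

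In this paper we settle the question, and we strengthen their theorem for self-adjoint and for generic polynomials. The main result is that the linearization of the conditional expectation can be chosen \emph{completely reducible}. The proof has three steps.
\begin{enumerate}[(i)]
\item From the free derivatives of $P$ we build a pencil with coefficients $A(z)J_i$, where the $J_i$ are Hermitian and $A(z)$ is a constant plus a compressed resolvent.
\item Over the field of meromorphic germs at infinity these coefficients are symmetric for the Hermitian form given by $A^{-1}$. We show that no nonzero invariant subspace is isotropic. This uses both the monotonicity of $A$ and the nilpotency of the coefficients at $z=\infty$.
\item Every invariant subspace then has an invariant complement, and this property specializes to all but a discrete set of values of $z$.
\end{enumerate}

Several ingredients come from earlier work. The Hilbert space in step (i) is the s-free product of Lenczewski \cite{Le}, used for tuples by Nica \cite{Ni}, and Hermitian realizations are a standard tool \cite{HMV}. Reading the poles of the conditional expectation as outliers caused by a spike follows \cite{BBC}. Step (ii) is in the spirit of Kre\u{\i}n's theory of multipliers of the first and second kind \cite{YS}, and it uses a criterion for joint nilpotency found in \cite{KV}. When no variable is integrated out, a related result is Vol\v{c}i\v{c}'s theorem \cite{Vo} that $P-z$ is irreducible for all but finitely many $z$ unless $P$ is composite. The continuation of the \emph{matrix} formula away from $z=\infty$ is known for self-adjoint $P$ \cite[Section 5]{BBC}. What is new here is its decomposition.

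The results are stated in the next subsection, and Section~\ref{sec:prelim} collects the tools. Step (i) occupies Section~\ref{sec:model}, and steps (ii) and (iii) occupy Section~\ref{sec:red}. Section~\ref{sec:scalar} treats the scalar subordination functions. Section~\ref{sec:ex} contains examples, including the counterexample for non-self-adjoint polynomials.

\subsection{Subordination for self-adjoint polynomials}

Throughout, $\cM$ is a von Neumann algebra with a faithful normal state $\varphi$, generated by a tuple $a=(a_1,\dots,a_n)$ of self-adjoint elements. We fix $1\le k\le n$ and assume that
\[
\cA=W^*(a_1,\dots,a_k)\quad\text{and}\quad\cB=W^*(a_{k+1},\dots,a_n)\quad\text{are free.}
\]
The state-preserving conditional expectation onto $\cA$ is denoted by $\E_\cA$.

We first recall the theorem to be improved. Let all the $a_i$ be free, let $P\in\C\langle X\rangle=\C\langle X_1,\dots,X_n\rangle$ have degree $m$, and let
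\begin{equation}\label{eq:lin}
(1-s^mP)^{-1}=u^t(I-sL)^{-1}v,\qquad L=\sum_{i=1}^nC_iX_i,
\end{equation}
be a linearization, where the matrices $C_i$ may depend polynomially on $s$. By \cite[Theorem 1.3 and Section 6.3]{LS}, for small $s$,
\begin{equation}\label{eq:LS}
\E_\cA[(I-sL(a))^{-1}]=\Bigl(I-sH\sum_{i\le k}C_i\otimes a_i\Bigr)^{-1}H,
\qquad H=\Bigl(I-s\sum_{j>k}C_jF_j\Bigr)^{-1}.
\end{equation}
Here $F_1,\dots,F_n$ is the solution, analytic at $0$, of the system
\[
F_i=\widetilde\eta_{a_i}\Bigl(s\bigl(I-s\textstyle\sum_{j\ne i}C_jF_j\bigr)^{-1}C_i\Bigr),
\]
and $\widetilde\eta$ is the shifted Boolean cumulant series. Up to the numbering of the variables, the open question is whether $HC_1$ is diagonalizable when $k=1$.

Let $\partial_i$ be the free derivative, defined on words by $\partial_iw=\sum_{w=w'X_iw''}w'\otimes w''$. Let $\cV_i$ be the smallest subspace with $\partial_iP\in\C\langle X\rangle\otimes\cV_i$, and put
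\[
r=\dim(\cV_1+\dots+\cV_k).
\]
A tuple of matrices is \emph{irreducible} if it has no nontrivial common invariant subspace. A set $\cD=\C\setminus(\Sigma\cup Z)$ is an \emph{admissible domain} if $\Sigma$ is a compact real interval and $Z$ is a bounded set with no accumulation point outside $\Sigma$. Such a domain contains all $z$ of large modulus, and all non-real $z$ outside a discrete set.

\begin{theorem}[Decomposition into irreducible pencils]\label{thm:main}
Let $P=P^*$. There is an admissible domain $\cD$ such that for every $z\in\cD$
\begin{equation}\label{eq:main}
\E_\cA[(z-P(a))^{-1}]=c_0+\sum_j u_j^t\Bigl(I_{d_j}-\sum_{i=1}^kT_{ji}\otimes a_i\Bigr)^{-1}v_j .
\end{equation}
Here $c_0\in\C$, $u_j,v_j\in\C^{d_j}$ and $T_{ji}\in M_{d_j}(\C)$ depend on $z$, every tuple $(T_{j1},\dots,T_{jk})$ is irreducible, and $\sum_jd_j\le r$.
\end{theorem}

For $k=1$ the irreducible blocks have size one, and more can be said. If $P=P^*$, the coefficients of the words $w^*X_1w'$ in $P$ form a Hermitian matrix of rank $r$, indexed by the words $w,w'$. Let $r_+$ and $r_-$ be its numbers of positive and negative eigenvalues. Some statements need the condition
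\begin{equation}\label{eq:N}\tag{N}
q(a)\neq0\quad\text{for all nonzero }q\in\cV_1 .
\end{equation}
It holds for every $P$ if $a_1,\dots,a_n$ are free and have infinite spectra. Indeed, $1$ and the alternating products of their nonconstant orthonormal polynomials form a basis of $\C\langle X\rangle$ whose image in $L^2(\cM)$ is orthonormal.

\begin{theorem}[Scalar subordination]\label{thm:scalar}
Let $k=1$ and $P=P^*$. There are integers $0\le d_\pm\le r_\pm$, with sum $d$, and an admissible domain $\cD$ on which
\begin{equation}\label{eq:scalar}
\E_\cA[(z-P(a))^{-1}]=c_0(z)+\sum_{j=1}^dc_j(z)\,(\omega_j(z)-a_1)^{-1},
\end{equation}
with scalars $c_j(z)$ and $\omega_j(z)$ that can locally be chosen holomorphic. Moreover:
\begin{enumerate}[(i)]
\item If $\im z>0$, then $d_+$ of the $\omega_j(z)$ lie in the open upper half-plane and $d_-$ in the open lower half-plane. Under \eqref{eq:N} we have $d_\pm=r_\pm$.
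\item If $\partial_1P=\sum P'\otimes P''$, then
\begin{equation}\label{eq:cyclic}
\E_\cA\Bigl[\sum P''(a)\,(z-P(a))^{-1}P'(a)\Bigr]=\sum_{j=1}^d(\omega_j(z)-a_1)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[The diagonalizability question]\label{thm:question}
Let $a_1,\dots,a_n$ be free and $k=1$.
\begin{enumerate}[(i)]
\item Let $P=P^*$ satisfy \eqref{eq:N} and fix a linearization \eqref{eq:lin}. For all sufficiently small $s\ne0$ we have $\rank C_1\ge r$, with equality if the linearization is minimal. Whenever equality holds, $sHC_1$ is similar to
\[
\diag\bigl(1/\omega_1(z),\dots,1/\omega_r(z),0,\dots,0\bigr),\qquad z=s^{-m}.
\]
\item Let $n=2$ and let $a_2$ be uniformly distributed on $\ell\ge2$ points. There is a non-self-adjoint $P$ such that, for every linearization and all sufficiently small $s\neq0$, the matrix $HC_1$ has a Jordan block of size at least $\ell$ with nonzero eigenvalue. If $a_1$ has infinite spectrum and $|z|$ is large, no formula of the form \eqref{eq:scalar} holds for this $P$.
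\end{enumerate}
\end{theorem}

The failure of \eqref{eq:scalar} in part (ii) is exceptional.

\begin{theorem}[Generic polynomials]\label{thm:generic}
Let $\mathcal P\subset\C\langle X\rangle$ be a finite-dimensional complex subspace closed under the adjoint. There is a nonzero polynomial function $\Delta$ on $\mathcal P$, depending on $a$, with the following property. If $\Delta(P)\ne0$, then for all sufficiently large $|z|$ there is a finite decomposition \eqref{eq:main} with irreducible tuples.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Applying $\varphi$ to \eqref{eq:scalar} gives the relation
\[
G_{P(a)}(z)=c_0(z)+\sum_jc_j(z)\,G_{a_1}(\omega_j(z))
\]
between Cauchy transforms. Thus for self-adjoint $P$ the derivatives anticipated in \cite[Remark 1.5]{LS} are not needed on $\cD$, whatever the distributions.
\item The $\omega_j$ are listed with multiplicity, and some $c_j$ may vanish. If $a_1$ has infinite spectrum, \eqref{eq:cyclic} determines the whole list without reference to a linearization.
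\end{enumerate}
\end{remark}

\begin{example}
For $P=X_1+X_2$ we have $\partial_1P=1\otimes1$ and $(r_+,r_-)=(1,0)$, and \eqref{eq:cyclic} is Biane's formula \eqref{eq:biane}. For $P=f(X_1)+X_2$ with a nonconstant real polynomial $f$ we have $r=\deg f$. By \eqref{eq:biane} the conditional expectation is $(\omega(z)-f(a_1))^{-1}$. If $a_1$ has infinite spectrum and $z$ is large, all $r$ terms in \eqref{eq:scalar} are therefore needed.
\end{example}

\begin{example}
For the anti-commutator, $\partial_1P=1\otimes X_2+X_2\otimes1$ has signature $(1,1)$. Unless $a_2$ is a scalar, there is one subordination function in each half-plane.
\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional expectations as compressions}

The space $L^2(\cM)$ is the free product of $L^2(\cA)$ and $L^2(\cB)$ \cite{VDN}. It is spanned by the vacuum vector $\Omega$ and the alternating tensors of centered vectors. Let $\cH$ be the closed span of $\Omega$ and of the tensors whose rightmost factor comes from $\cB$. Concatenation identifies $L^2(\cM)$ with $\cH\otimes L^2(\cA)$, and $L^2(\cA)$ with $\Omega\otimes L^2(\cA)$. We regard $\Omega$ as a map $\C\to\cH$ and usually omit tensor factors equal to the identity. Then
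\begin{equation}\label{eq:compress}
\E_\cA[y]=\Omega^*y\,\Omega,\qquad y\in\cM .
\end{equation}

For $i>k$ the operator $a_i$ leaves $\cH$ invariant. Denote its restriction by $a_i^\circ$. For $i\le k$ it leaves $\cH\ominus\C\Omega$ invariant. Denote by $a_i^\circ$ this restriction, extended by $a_i^\circ\Omega=0$. All the $a_i^\circ$ are self-adjoint, and the definition of the free product representation gives
\begin{equation}\label{eq:split}
a_i=a_i^\circ\otimes1+\Omega\Omega^*\otimes a_i\quad(i\le k),\qquad a_i=a_i^\circ\otimes1\quad(i>k).
\end{equation}

\begin{notation}
Let $Q$ be a polynomial and $x=(x_1,\dots,x_k)$ a tuple of bounded operators on some Hilbert space. We write $Q^\circ=Q(a_1^\circ,\dots,a_n^\circ)$. We write $Q[x]$ for the value of $Q$ at the operators $a_i^\circ\otimes1+\Omega\Omega^*\otimes x_i$ for $i\le k$ and $a_i^\circ\otimes1$ for $i>k$. By \eqref{eq:split}, $Q(a)=Q[a_1,\dots,a_k]$.
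\end{notation}

\subsection{Derivations}

Writing $\partial_iQ=\sum Q_i'\otimes Q_i''$, a telescoping sum gives
\begin{equation}\label{eq:taylor}
Q[x]=Q^\circ+\sum_{i\le k}\sum (Q_i')^\circ\,(\Omega\Omega^*\otimes x_i)\,Q_i''[x].
\end{equation}
Put $(p\otimes q)^\dagger=q^*\otimes p^*$. One checks on words that
\begin{equation}\label{eq:coass}
\partial_i(Q^*)=(\partial_iQ)^\dagger,\qquad(\id\otimes\partial_j)\partial_i=(\partial_i\otimes\id)\partial_j .
\end{equation}

Let $P=P^*$. Diagonalizing the Hermitian matrix of the coefficients of $w^*X_iw'$ in $P$, we obtain
\begin{equation}\label{eq:squares}
\partial_iP=\sum_{\alpha\in I_i}\epsilon_\alpha\,q_\alpha^*\otimes q_\alpha,\qquad\epsilon_\alpha=\pm1,
\end{equation}
where $(q_\alpha)_{\alpha\in I_i}$ is a basis of $\cV_i$. We take the index sets $I_1,\dots,I_k$ disjoint.

\begin{lemma}\label{lem:w}
There are polynomials $w_{\alpha\beta}=w_{\beta\alpha}^*$, for $\alpha,\beta\in I_1\cup\dots\cup I_k$, such that
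\[
\partial_jq_\alpha=\sum_{\beta\in I_j}\epsilon_\beta\,w_{\alpha\beta}\otimes q_\beta,\qquad j\le k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coass},
\[
\sum_{\alpha\in I_i}\epsilon_\alpha q_\alpha^*\otimes\partial_jq_\alpha=\sum_{\beta\in I_j}\epsilon_\beta\,\partial_i(q_\beta^*)\otimes q_\beta .
\]
The first leg of this tensor lies in the span of the $q_\alpha^*$, and the third in the span of the $q_\beta$. So it equals $\sum\epsilon_\alpha\epsilon_\beta\,q_\alpha^*\otimes w_{\alpha\beta}\otimes q_\beta$ for unique $w_{\alpha\beta}$. Comparison with the left side gives the stated formula. Comparison with the right side gives $\partial_i(q_\beta^*)=\sum_{\alpha\in I_i}\epsilon_\alpha q_\alpha^*\otimes w_{\alpha\beta}$. Applying $\dagger$ to this identity yields $w_{\beta\alpha}=w_{\alpha\beta}^*$.
\end{proof}

\subsection{Matrix algebras and linearizations}

For a tuple $T=(T_1,\dots,T_k)$ of $d\times d$ matrices and a word $w$, let $T_w$ be the corresponding product. The tuple is \emph{completely reducible} if it is similar to a direct sum of irreducible tuples. Equivalently, every invariant subspace has an invariant complement. We use three classical facts.

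\begin{enumerate}
\item[(F1)] (Levitzki; see \cite{RR}.) Over any field, if $T_w$ is nilpotent for every nonempty word $w$, then the $T_i$ annihilate a common nonzero vector.
\item[(F2)] Over a field of characteristic zero, $T$ is completely reducible if and only if the family $(T_w)_{|w|\le d^2}$ and the matrix $(\Tr T_wT_{w'})_{|w|,|w'|\le d^2}$ have the same rank. Indeed, these $T_w$ span the unital algebra generated by $T$, and by Dickson's criterion the radical of this algebra is the kernel of its trace form.
\item[(F3)] (Sch\"utzenberger; see \cite{BR}.) A linearization of minimal size of a series $\sum_w(u^tT_wv)w$ is, up to similarity, a subquotient of every other linearization. In a minimal linearization the entries of $u^t(I-\sum T_iX_i)^{-1}$ are linearly independent, and so are those of $(I-\sum T_iX_i)^{-1}v$.
\end{enumerate}

\section{Hermitian models and conditional expectations}\label{sec:model}

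In this section $P=P^*$. For matrices $J_1,\dots,J_k$ we write $J(x)=\sum_iJ_i\otimes x_i$.

\subsection{Construction of a reduced model}

\begin{definition}
A \emph{model} of size $d$ for $P$ consists of Hermitian matrices $J_1,\dots,J_k,W\in M_d(\C)$ and a linear map $\Gamma:\C^d\to\cH$ with two properties. All sufficiently long products of the matrices $WJ_1,\dots,WJ_k$ vanish, and for all $x$
\begin{equation}\label{eq:model}
P[x]=P^\circ+\Gamma J(x)(1-WJ(x))^{-1}\Gamma^* .
\end{equation}
The model is \emph{reduced} if $\ker W\cap\ker\Gamma=0$ and $\bigcap_i\ker J_i=0$.
\end{definition}

\begin{proposition}\label{prop:model}
The polynomial $P$ has a reduced model of size $d\le r$. If $k=1$, it can be chosen so that the signature $(d_+,d_-)$ of $J_1$ satisfies $d_\pm\le r_\pm$, with equality under \eqref{eq:N}.
\end{proposition}

\begin{proof}
\emph{The initial model.} With the index set $I_1\cup\dots\cup I_k$, put
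\[
W_{\alpha\beta}=\Omega^*w_{\alpha\beta}^\circ\Omega,\qquad\Gamma e_\alpha=(q_\alpha^\circ)^*\Omega,\qquad J_i=\diag(\epsilon_\alpha1_{\alpha\in I_i}).
\]
The matrix $W$ is Hermitian by Lemma~\ref{lem:w}. Let $\psi(Q)=\Omega^*Q^\circ\Omega$, and let $\mathbf q$ be the column of all $q_\alpha$. The operators $D_j=(\psi\otimes\id)\partial_j$ lower the degree, and $D_j\mathbf q=WJ_j\mathbf q$. Hence $WJ_{j_1}\cdots WJ_{j_l}\mathbf q=0$ for $l>\deg P$. Only the columns of this product indexed by $I_{j_l}$ can be nonzero, and the corresponding $q_\beta$ are linearly independent. So the product vanishes.

Let $Y$ be the column of the operators $\Omega^*q_\alpha[x]$. Formula \eqref{eq:taylor}, applied to $P$ and to the $q_\alpha$, gives
\begin{equation}\label{eq:Y}
P[x]=P^\circ+\Gamma J(x)Y,\qquad Y=\Gamma^*+WJ(x)Y .
\end{equation}
This proves \eqref{eq:model}.

Suppose $\xi^*\mathbf q=0$ for a scalar vector $\xi$. Then $\Gamma\xi=0$. Also $\xi^*WJ_j\mathbf q=D_j(\xi^*\mathbf q)=0$, so $\xi^*WJ_j=0$ for every $j$ by linear independence again. Since $\sum_jJ_j$ is invertible, $W\xi=0$. Therefore $\ker W\cap\ker\Gamma$ has codimension at most $r$.

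\emph{Reduction.} Given any model, let $E$ be the orthogonal projection onto $(\ker W\cap\ker\Gamma)^\perp$, or onto $(\bigcap_i\ker J_i)^\perp$. Replace the data by $EJ_iE$, $EWE$ and $\Gamma E$, acting on $\ran E$. In the first case $W=EWE$ and $\Gamma=\Gamma E$. In the second case $J_i=EJ_iE$. In both cases the products $\Gamma J_{j_0}WJ_{j_1}\cdots WJ_{j_l}\Gamma^*$ are unchanged, and long products of the $WJ_i$ still vanish. So the result is a model. Begin with a step of the first kind, which brings the size down to at most $r$, and continue until neither step lowers the size. The final model is reduced.

\emph{The case $k=1$.} The initial $J_1$ has signature $(r_+,r_-)$, and compression cannot increase either number. Assume \eqref{eq:N}, and let $W\xi=0$ and $\Gamma\xi=0$ in the initial model. By \eqref{eq:Y}, $\xi^*Y=0$. For $x=a_1$ this shows that $(\xi^*\mathbf q)(a)^*$ annihilates the vacuum. As $\varphi$ is faithful, $(\xi^*\mathbf q)(a)=0$, and \eqref{eq:N} gives $\xi=0$. Since $J_1$ is invertible, the initial model is already reduced.
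\end{proof}

\subsection{The resolvent}

Given a model and $z\notin\sigma(P^\circ)$, put
\[
R=(z-P^\circ)^{-1},\qquad A=W+\Gamma^*R\Gamma,\qquad T_i=AJ_i .
\]
These functions of $z$ are holomorphic at infinity, and $A(\infty)=W$.

\begin{lemma}\label{lem:res}
The operator $z-P[x]$ is invertible if and only if $1-AJ(x)$ is, and then
\begin{equation}\label{eq:res}
(z-P[x])^{-1}=R+R\Gamma J(x)(1-AJ(x))^{-1}\Gamma^*R .
\end{equation}
If $A$ is invertible as well, then
\begin{equation}\label{eq:real}
\Omega^*(z-P[x])^{-1}\Omega=c_0+b\Bigl(1-\sum_iT_i\otimes x_i\Bigr)^{-1}\gamma,
\end{equation}
where $\gamma=\Gamma^*R\Omega$, $b=\Omega^*R\Gamma A^{-1}$ and $c_0=\Omega^*R\Omega-b\gamma$.
\end{lemma}

\begin{proof}
Put $S=R\Gamma J(x)(1-WJ(x))^{-1}$. Then
\[
z-P[x]=R^{-1}(1-S\Gamma^*),\qquad 1-\Gamma^*S=(1-AJ(x))(1-WJ(x))^{-1}.
\]
The operator $1-S\Gamma^*$ is invertible exactly when $1-\Gamma^*S$ is, and its inverse is $1+S(1-\Gamma^*S)^{-1}\Gamma^*$. This gives \eqref{eq:res}. For \eqref{eq:real}, use
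\[
J(x)(1-AJ(x))^{-1}=A^{-1}\bigl((1-AJ(x))^{-1}-1\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:eig}
Consider a reduced model.
\begin{enumerate}[(i)]
\item $A(z)$ is invertible for non-real $z$.
\item Let $x$ be a tuple of Hermitian matrices, let $z\notin\sigma(P^\circ)$, and suppose $A(z)J(x)\xi=\lambda\xi$ with $\xi\ne0$ and $\lambda\ne0$. Then $\Gamma J(x)\xi\ne0$. If $\lambda$ is real, so is $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every vector $\eta$,
\begin{equation}\label{eq:im}
\im(\eta^*A\eta)=-\im z\,\|R\Gamma\eta\|^2 .
\end{equation}
If $z$ is non-real and $A\eta=0$, then $\Gamma\eta=0$. Hence $W\eta=0$, and so $\eta=0$. This proves (i).

For (ii) put $\eta=J(x)\xi$. If $\Gamma\eta=0$, then $WJ(x)\xi=\lambda\xi$, which is impossible because $WJ(x)$ is nilpotent. If $\lambda$ is real, then so is $\eta^*A\eta=\lambda\,\xi^*J(x)\xi$, and \eqref{eq:im} gives $\im z=0$.
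\end{proof}

\section{Complete reducibility}\label{sec:red}

\subsection{Invariant subspaces over the field of germs}

Fix a reduced model of size $d$ for $P=P^*$. Let $\K$ be the field of germs of meromorphic functions at $z=\infty$. For a matrix $F$ over $\K$ put $F^\star(z)=F(\bar z)^*$. Then $A^\star=A$, and $A$ is invertible over $\K$ by Lemma~\ref{lem:eig}. Thus
\[
[\xi,\eta]=\eta^\star A^{-1}\xi
\]
is a nondegenerate Hermitian form on $\K^d$, and
\begin{equation}\label{eq:sym}
[T_i\xi,\eta]=\eta^\star J_i\xi=[\xi,T_i\eta].
\end{equation}
The form may have isotropic vectors, so \eqref{eq:sym} alone does not exclude Jordan blocks. The next lemma is the central step.

\begin{lemma}\label{lem:iso}
If a subspace $\mathcal S\subset\K^d$ is invariant under $T_1,\dots,T_k$ and $[\mathcal S,\mathcal S]=0$, then $\mathcal S=0$.
\end{lemma}

\begin{proof}
Suppose $\mathcal S\neq0$, and let the columns of a matrix $B$ over $\K$ be a basis of $\mathcal S$. Then $T_iB=BM_i$ for square matrices $M_i$ over $\K$, and
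\begin{equation}\label{eq:iso}
B^\star A^{-1}B=0,\qquad B^\star J_iB=B^\star A^{-1}BM_i=0 .
\end{equation}

\emph{Step 1. There is a tuple $x$ of Hermitian matrices for which $M(x)=\sum M_i\otimes x_i$ is not nilpotent.}
In each fixed size, nilpotency of $M(x)$ is a system of polynomial identities in the entries of $x$. If it held for all Hermitian tuples, it would hold for all complex tuples. Given a word $X_{i_1}\cdots X_{i_l}$, take the $l\times l$ matrices
\[
x_i=\sum_{p:\,i_p=i}E_{p,p+1},
\]
where the indices of the matrix units are read modulo $l$. Then $M(x)^l$ is block diagonal with first block $M_{i_1}\cdots M_{i_l}$, so this product would be nilpotent. By (F1) there would be $y\ne0$ with $M_iy=0$ for all $i$. Then $J_iBy=A^{-1}BM_iy=0$ for all $i$, although $By\neq0$. This is impossible in a reduced model.

\emph{Step 2. For this $x$, the matrix $M(x)$ has a nonzero real eigenvalue at some large real point $z_0$.}
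Choose $\rho>\|P^\circ\|$ such that, for $\rho<|z|<\infty$, the matrices $A^{-1}$, $B$ and $M_i$ are holomorphic and $B(z)$ is injective. There the eigenvalues of $M(x)$ are among those of $A(z)J(x)$. They tend to $0$ as $z\to\infty$, because $A(\infty)J(x)=WJ(x)$ is nilpotent.

Divide the characteristic polynomial of $M(x)$ by the highest possible power of its variable $\lambda$. By Step 1 the quotient $\chi(\lambda,z)$ is monic of some degree $e\ge1$ in $\lambda$, and $\chi(0,\cdot)\not\equiv0$. Its lower coefficients tend to $0$ as $z\to\infty$, so they are holomorphic there. Thus $\chi(0,\cdot)$ has an isolated zero at infinity, while $\chi(\lambda,\infty)=\lambda^e$. By Hurwitz's theorem, for a small real $\lambda\ne0$ there is $z_0$ with $\rho<|z_0|<\infty$ and $\chi(\lambda,z_0)=0$.

Let $y$ be a corresponding eigenvector of $M(x)$ at $z_0$. Put $\xi(z)=B(z)y$ and $\xi_0=\xi(z_0)\neq0$. Then $A(z_0)J(x)\xi_0=\lambda\xi_0$. By Lemma~\ref{lem:eig}, $z_0$ is real and $\Gamma J(x)\xi_0\ne0$.

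\emph{Step 3. The contradiction.}
By \eqref{eq:iso}, for real $z$ near $z_0$,
\[
\xi(z)^*\bigl(\lambda A(z)^{-1}-J(x)\bigr)\xi(z)=0 .
\]
Differentiate at $z_0$. The matrix in the middle is Hermitian, and at $z_0$ it annihilates $\xi_0$. So the terms containing $\xi'(z_0)$ vanish. We have $(A^{-1})'=A^{-1}\Gamma^*R^2\Gamma A^{-1}$ and $A(z_0)^{-1}\xi_0=\lambda^{-1}J(x)\xi_0$. Hence
\[
0=\lambda\,\xi_0^*(A^{-1})'(z_0)\,\xi_0=\lambda^{-1}\|R(z_0)\Gamma J(x)\xi_0\|^2 ,
\]
which contradicts Step 2.
\end{proof}

\subsection{Specialization}

\begin{proposition}\label{prop:red}
There is an admissible domain $\cD$, disjoint from the spectra of $P^\circ$ and $P(a)$, with the following properties. For $z\in\cD$ the matrix $A(z)$ is invertible, the tuple $(T_1(z),\dots,T_k(z))$ is completely reducible, and the dimension of the unital algebra it generates does not depend on $z$.
\end{proposition}

\begin{proof}
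Let $\mathcal S\subset\K^d$ be invariant. By \eqref{eq:sym}, so is its orthogonal space $\mathcal S^\perp$ for the form $[\,\cdot\,,\cdot\,]$, which has dimension $d-\dim\mathcal S$. Lemma~\ref{lem:iso} gives $\mathcal S\cap\mathcal S^\perp=0$. Hence $T$ is completely reducible over $\K$, and the two ranks in (F2) agree over $\K$.

Let $\Sigma$ be a compact interval containing both spectra. View the family in (F2) as a matrix. For each of the two matrices in (F2), choose a minor of maximal order that is nonzero in $\K$. These two minors and $\det A$ are holomorphic and not identically zero on the connected set $(\C\cup\{\infty\})\setminus\Sigma$. Let $Z$ be the set of their finite zeros. Then $\cD=\C\setminus(\Sigma\cup Z)$ is admissible. At each point of $\cD$ both ranks equal their common value over $\K$, and (F2) applies over $\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
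Take the reduced model of Proposition~\ref{prop:model}, which has size $d\le r$, and let $z\in\cD$. Since $z-P(a)$ is invertible, \eqref{eq:real} holds for $x=(a_1,\dots,a_k)$. By \eqref{eq:compress} its left side is $\E_\cA[(z-P(a))^{-1}]$. Splitting $T(z)$ into irreducible summands gives \eqref{eq:main}.
\end{proof}

\subsection{Generic polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Choose a basis $P_1,\dots,P_p$ of $\mathcal P$ consisting of self-adjoint polynomials, and a model for each of them. Let $J_i$ and $W$ be the direct sums of the matrices of these models. For $\tau\in\C^p$ put
\[
P_\tau=\sum_j\tau_jP_j,\qquad\Gamma=(\Gamma_1,\dots,\Gamma_p),\qquad\Gamma_\tau=(\tau_1\Gamma_1,\dots,\tau_p\Gamma_p).
\]
Then $P_\tau[x]=P_\tau^\circ+\Gamma_\tau J(x)(1-WJ(x))^{-1}\Gamma^*$. The computation proving \eqref{eq:res} applies with $R=(z-P_\tau^\circ)^{-1}$ and $A=W+\Gamma^*R\Gamma_\tau$. It gives
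\begin{equation}\label{eq:tau}
\Omega^*(z-P_\tau[x])^{-1}\Omega=e_1^t\Bigl(1-\sum_i\widehat T_i\otimes x_i\Bigr)^{-1}\widehat v,
\end{equation}
where
\[
\widehat T_i=\begin{pmatrix}0&\Omega^*R\Gamma_\tau J_i\\0&AJ_i\end{pmatrix},\qquad
\widehat v=\begin{pmatrix}\Omega^*R\Omega\\\Gamma^*R\Omega\end{pmatrix}.
\]
Call this linearization $\theta(\tau,z)$, and let $N$ be its size. Its entries are power series in $1/z$ with coefficients in $\C[\tau]$, convergent for $|z|>\|P^\circ_\tau\|$.

Call a linearization of size $N$ \emph{good} if its series also has a completely reducible linearization. By (F3) this means that its minimal subquotient is completely reducible, so it suffices to look among linearizations of size at most $N$. Equality of two series is a Zariski closed condition, and complete reducibility is a constructible condition by (F2). By Chevalley's theorem on projections, the good linearizations form a constructible set. Thus there are finitely many polynomials $f_j$ such that goodness of $\theta$ depends only on which $f_j(\theta)$ vanish.

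Expand each $f_j(\theta(\tau,z))$ in powers of $1/z$. From each of these series that is not identically zero choose one nonzero coefficient in $\C[\tau]$, and let $\Delta$ be their product. Suppose $\Delta(\tau)\ne0$. Then for large $|z|$ the only $f_j$ that vanish at $\theta(\tau,z)$ are those whose series is identically zero. This pattern does not depend on $\tau$.

There is a real $\tau$ with $\Delta(\tau)\neq0$, and for it $P_\tau$ is self-adjoint. A rational series is determined by its values on small matrix tuples of all sizes. Hence \eqref{eq:real}, \eqref{eq:tau} and Proposition~\ref{prop:red} show that $\theta(\tau,z)$ is good for large $|z|$; the constant $c_0$ counts as a block of size one. It follows that $\theta(\tau,z)$ is good whenever $\Delta(\tau)\ne0$ and $|z|$ is large.

It remains to evaluate at $a$. Let $\varrho=\max_i\|a_i\|$. The products $\widehat T_w$ of some fixed length all tend to $0$ as $z\to\infty$. Therefore $\sum_w\|\widehat T_w\|\varrho^{|w|}<\infty$ for large $|z|$, and the same holds for any subquotient. So $\theta(\tau,z)$ and its minimal subquotient can both be evaluated at $(a_1,\dots,a_k)$ by summing their common series. This gives \eqref{eq:main}.
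\end{proof}

\section{Scalar subordination functions}\label{sec:scalar}

In this section $k=1$. We use the reduced model of Proposition~\ref{prop:model} and write $J=J_1$ and $T=AJ$. The matrix $J$ is invertible.

\subsection{Existence and location}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
By Proposition~\ref{prop:red}, $T(z)$ is invertible and diagonalizable on $\cD$, and it has a constant number of distinct eigenvalues. Its eigenvalues $\lambda_1,\dots,\lambda_d$ and its eigenprojections are therefore locally holomorphic. Put $\omega_j=1/\lambda_j$. Whenever $z-P[x]$ is invertible, \eqref{eq:real} becomes
\begin{equation}\label{eq:pf}
\Omega^*(z-P[x])^{-1}\Omega=c_0(z)+\sum_{j=1}^dc_j(z)(\omega_j(z)-x)^{-1}.
\end{equation}
Here an eigenvalue $1/\omega$ with eigenprojection $\Pi$ contributes the coefficient $\omega\,b\Pi\gamma$, which we share equally among its repetitions. The choice $x=a_1$ gives \eqref{eq:scalar}.

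(i) Let $\im z>0$ and put $A_t=(1-t)A-itI$ for $0\le t\le1$. By Lemma~\ref{lem:eig}, $A_0J$ has no real eigenvalue. For $t>0$ the imaginary part of $A_t$ is negative definite by \eqref{eq:im}. If $A_tJ\xi=\lambda\xi$ with $\lambda$ real, then $(J\xi)^*A_tJ\xi=\lambda\xi^*J\xi$ is real, and so $\xi=0$. Hence no eigenvalue of $A_tJ$ meets the real axis. The matrix $A_1J=-iJ$ has $d_+$ eigenvalues in the lower half-plane and $d_-$ in the upper one, so the same holds for $T$. Inversion exchanges the half-planes. The relation between $d_\pm$ and $r_\pm$ is part of Proposition~\ref{prop:model}.

(ii) A reduction step replaces $AJ$ by $EAEJE$, where $A=EAE$ or $J=EJE$. This preserves the nonzero eigenvalues and their algebraic multiplicities. We may therefore compute in the initial model. Take $x=a_1$. Since $\Gamma^*R\Gamma=A-W$, formula \eqref{eq:res} gives
\[
\Gamma^*(z-P[x])^{-1}\Gamma=(1-xWJ)(1-xAJ)^{-1}(A-W).
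\]
By \eqref{eq:Y}, $Y=(1-xWJ)^{-1}\Gamma^*$. Hence
\begin{align*}
Y(z-P[x])^{-1}Y^*&=(1-xAJ)^{-1}(A-W)(1-xJW)^{-1}\\
&=(1-xAJ)^{-1}A-W(1-xJW)^{-1}.
\end{align*}
The entries on the left are $\E_\cA[q_\alpha(a)(z-P(a))^{-1}q_\beta(a)^*]$. Multiply by $J$ and take the matrix trace. By \eqref{eq:squares} the left side becomes that of \eqref{eq:cyclic}. On the right the second term contributes nothing, because $JW$ is nilpotent. The first term gives $\sum_j\lambda_j(1-\lambda_jx)^{-1}=\sum_j(\omega_j-x)^{-1}$.
\end{proof}

\subsection{Comparison with a given linearization}

Let $a_1,\dots,a_n$ be free, and let $P$ be any polynomial with a linearization \eqref{eq:lin}. For small $s\neq0$ put
\[
z=s^{-m},\qquad\Phi=(I-sL^\circ)^{-1},\qquad H^\circ=\Omega^*\Phi\Omega,\qquad M=sH^\circ C_1 .
\]
The matrix $H^\circ$ is close to $I$, hence invertible. For $\|x\|\le\|a_1\|+1$ the Neumann series gives
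\begin{equation}\label{eq:neumann}
(I-sL[x])^{-1}=\Phi+\Phi\Omega\,sC_1x\,(I-Mx)^{-1}\Omega^*\Phi .
\end{equation}
The compression of this operator by $\Omega$ is $(I-Mx)^{-1}H^\circ$. Put $x=a_1$, compare with \eqref{eq:LS} and take inverses. The result is $(H^\circ)^{-1}-sC_1a_1=H^{-1}-sC_1a_1$. Therefore $H^\circ=H$ and $M=sHC_1$. By \eqref{eq:lin}, for small scalar $x$,
\begin{equation}\label{eq:poles}
\Omega^*(z-P[x])^{-1}\Omega=z^{-1}u^t(I-xM)^{-1}Hv .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:question}(i)]
By \eqref{eq:N} we have $d=r$. Take $s$ so small that $z\in\cD$. Insert \eqref{eq:neumann} into \eqref{eq:lin} and compare with \eqref{eq:res}, as power series in a scalar $x$. For every polynomial $f$ this yields
\begin{equation}\label{eq:dil}
R\Gamma J\,f(T)\,\Gamma^*R=B_1f(M)B_2,
\end{equation}
where $B_1=z^{-1}u^t\Phi\Omega\,sC_1$ and $B_2=\Omega^*\Phi v$.

Let $\lambda$ be an eigenvalue of $T$, with eigenprojection $\Pi_\lambda$ of rank $n_\lambda$. Recall that $\lambda\neq0$. By Lemma~\ref{lem:eig}, $\Gamma J$ is injective on $\ran\Pi_\lambda$. Also $\Pi_\lambda\Gamma^*$ maps onto $\ran\Pi_\lambda$. Otherwise some $\eta\ne0$ would satisfy $\eta^*\Pi_\lambda=\eta^*$ and $\Gamma\eta=0$, and then $\lambda\eta^*=\eta^*AJ=\eta^*WJ$, contradicting nilpotency. So $R\Gamma J\Pi_\lambda\Gamma^*R$ has rank $n_\lambda$.

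By Hermite interpolation choose $f$ such that $f(T)=\Pi_\lambda$ and $f(M)=\Pi'_\lambda$, the Riesz projection of $M$ at $\lambda$. By \eqref{eq:dil}, $B_1\Pi_\lambda'B_2$ has rank $n_\lambda$. Hence
\[
\rank C_1=\rank M\ge\sum_\lambda\rank\Pi'_\lambda\ge\sum_\lambda n_\lambda=r .
\]
Suppose equality holds. Then $M(I-\sum_\lambda\Pi_\lambda')=0$, and $\rank\Pi'_\lambda=n_\lambda$ for every $\lambda$. So $B_1$ is injective on $\ran\Pi'_\lambda$, and $\Pi'_\lambda B_2$ maps onto this space. Apply \eqref{eq:dil} to the polynomial $(t-\lambda)f(t)$. We get $B_1(M-\lambda)\Pi'_\lambda B_2=0$, and therefore $(M-\lambda)\Pi'_\lambda=0$. Thus $M$ has the stated diagonal form.

Finally, let the linearization be minimal at the given value of $s$. Put $\Psi=(I-sL)^{-1}$ and $S=(1-s^mP)^{-1}$. Applying $\partial_1$ to \eqref{eq:lin} gives
\[
s^m\sum_\alpha\epsilon_\alpha\,Sq_\alpha^*\otimes q_\alpha S=s\sum_{i,j}(C_1)_{ij}\,(u^t\Psi)_i\otimes(\Psi v)_j .
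\]
The left side has tensor rank $r$. By (F3) the right side has tensor rank $\rank C_1$.
\end{proof}

\subsection{Inverse functions and boundary values}

Let $P=P^*$. For real $x$, let $\nu_x$ be the spectral measure of $P[x]$ in the vector $\Omega$. By \eqref{eq:compress} and polynomial approximation,
\[
\E_\cA[f(P(a))]=\Bigl(x\mapsto\int f\,d\nu_x\Bigr)(a_1)
\]
for continuous $f$. So $(\nu_x)$ is the analogue of Biane's Markov kernel \cite{Bi}. The subordination functions describe its atoms near infinity and its density.

\begin{proposition}\label{prop:inverse}
There are finitely many distinct germs $h_l\in\K$, each with real Laurent coefficients and a pole at infinity, such that for large $|z|$ the distinct values $\omega_j(z)$ are the solutions near infinity of the equations $h_l(\omega)=z$. Moreover,
\[
\E_\cA[(z-P(a))^{-1}]=c_0(z)+\sum_l\sum_{h_l(\omega)=z}\frac{\kappa_l(\omega)}{h_l'(\omega)}\,(\omega-a_1)^{-1},
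\]
where $\kappa_l$ is holomorphic at infinity and $\kappa_l(x)=\nu_x(\{h_l(x)\})$ for real $x$ of large modulus.
\end{proposition}

\begin{proof}
We may assume $d\geq1$. The function $\det(\lambda-T(1/\zeta))$ is holomorphic near $(0,0)$. It equals $\lambda^d$ for $\zeta=0$ and does not vanish identically for $\lambda=0$. Near the origin its zero set is therefore a finite union of branches
\[
\zeta=\phi_l(\lambda)=\sum_{p>0}\phi_{l,p}\lambda^p,
\]
given by nonzero convergent Puiseux series.

We now use Rellich's argument \cite[II.6]{Ka}. By Lemma~\ref{lem:eig}, every determination of $\phi_l$ is real for small real $\lambda$. Taking $\arg\lambda=0$ shows that each $\phi_{l,p}$ is real. Taking $\arg\lambda=\pi$ then shows that only integer exponents occur. Put $h_l(\omega)=1/\phi_l(1/\omega)$.

For large $\omega$, the number $1/\omega$ is a semisimple eigenvalue of $T(h_l(\omega))$. Its eigenprojection is the projection onto the kernel of $T(h_l(\omega))-1/\omega$ along the range, so it can be computed over $\K$. Hence the total coefficient $c(\omega)$ of $(\omega-x)^{-1}$ in \eqref{eq:pf} at $z=h_l(\omega)$ is meromorphic at infinity. Put $\kappa_l=c\,h_l'$.

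Fix a real $x$ of large modulus. For non-real $z\in\cD$, \eqref{eq:pf} is the Cauchy transform of $\nu_x$. Exactly one of the distinct branches $\omega(z)$ takes the value $x$ at $z=h_l(x)$, and its derivative there is $1/h_l'(x)$. The residue at this point is thus $\kappa_l(x)$, and so $\kappa_l(x)=\nu_x(\{h_l(x)\})\in[0,1]$. A meromorphic germ that is bounded on the real axis is holomorphic at infinity.
\end{proof}

\begin{proposition}
For almost every real $y$ there are numbers $c_j(y)$ and $\omega_j(y)$, independent of $x$, with the following property. For every real $x$, the density of the absolutely continuous part of $\nu_x$ is, at almost every $y$,
\[
-\frac1\pi\im\Bigl(c_0(y)+\sum_{j=1}^d\frac{c_j(y)}{\omega_j(y)-x}\Bigr).
\]
\end{proposition}

\begin{proof}
Matrix coefficients of $R$, and polynomials in them, are quotients of bounded holomorphic functions on the upper half-plane. Such a function has finite boundary values almost everywhere, and these are almost everywhere nonzero unless the function vanishes identically.

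Apply this to $\det A$ and to the two minors in the proof of Proposition~\ref{prop:red}. All larger minors vanish identically, so by (F2) the matrix $T(y+i0)$ is invertible and diagonalizable for almost every $y$. For fixed real $x$, the function $\det(1-xT)$ also has nonzero boundary values almost everywhere. We may therefore let $z\to y+i0$ in \eqref{eq:real}, diagonalize, and use Stieltjes inversion.
\end{proof}

\section{Examples}\label{sec:ex}

We use the following observation twice. A state-preserving automorphism of $\cB$ acts on every tensor factor coming from $\cB$. This defines a unitary on $\cH$ which implements the automorphism, fixes $\Omega$ and commutes with $a_1^\circ$.

\subsection{A triangular truncation}

\begin{proof}[Proof of Theorem~\ref{thm:question}(ii)]
Let $p_1,\dots,p_\ell$ be the Lagrange interpolation polynomials of the spectrum of $a_2$, and put
\[
P=\sum_{i\le j}p_i(X_2)\,X_1\,p_j(X_2).
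\]
The operators $\pi_i=p_i(a_2^\circ)$ are orthogonal projections with sum $1$, and $\|\pi_i\Omega\|^2=1/\ell$. Define $\Gamma e_i=\pi_i\Omega$. Let $U$ be the $\ell\times\ell$ matrix with ones on and above the diagonal and zeros below it, and let $\mathbf 1=(1,\dots,1)^t$. Then $\Omega=\Gamma\mathbf 1$ and $P[x]=P^\circ+x\,\Gamma U\Gamma^*$. For large $|z|$ put $A=\Gamma^*(z-P^\circ)^{-1}\Gamma$. The resolvent identity gives
\begin{equation}\label{eq:tri}
\Omega^*(z-P[x])^{-1}\Omega=\mathbf 1^t(I-xAU)^{-1}A\mathbf 1 ,
\end{equation}
both for small scalar $x$ and for $x=a_1$.

The operator $P^\circ$ is block upper triangular with respect to the $\pi_i$. So $A$ is upper triangular, with diagonal entries $\Omega^*\pi_i(z-\pi_ia_1^\circ\pi_i)^{-1}\pi_i\Omega$. Every permutation of the spectral projections of $a_2$ preserves the state, so these entries have a common value $g$. Hence $AU=gI+N$ with $N$ strictly upper triangular, and \eqref{eq:tri} equals
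\[
\sum_{j=0}^{\ell-1}\frac{x^j}{(1-gx)^{j+1}}\,\mathbf 1^tN^jA\mathbf 1 .
\]
As $z\to\infty$ we have $\ell zA\to I$. Therefore $\ell zg\to1$ and
\[
(\ell z)^\ell\,\mathbf 1^tN^{\ell-1}A\mathbf 1\longrightarrow\mathbf 1^t(U-I)^{\ell-1}\mathbf 1=1 .
\]
So for all large $|z|$ the rational function \eqref{eq:tri} has a pole of order exactly $\ell$ at $x=1/g$.

By \eqref{eq:poles}, the matrix $sHC_1$ of any linearization has a Jordan block of size at least $\ell$ with eigenvalue $g\neq0$. If $a_1$ has infinite spectrum, a rational function is determined by its value at $a_1$. The multiple pole then rules out \eqref{eq:scalar}.
\end{proof}

\subsection{A double subordination function}

Diagonalizability in Theorem~\ref{thm:question}(i) does not come from simplicity of the nonzero eigenvalues. Let $P=X_1+X_2X_1X_2$, and let $a_2$ take the values $\pm1$ with equal probability. Then \eqref{eq:N} holds, and we may take $\mathbf q=(1,X_2)^t$, $J=I$ and $W=0$. The diagonal entries of $A$ agree, because $a_2^\circ$ is a unitary commuting with $P^\circ$. The off-diagonal entries vanish, by the symmetry $a_2\mapsto-a_2$. So $\omega_1(z)=\omega_2(z)$ for all $z\in\cD$.

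\subsection{The remaining hypotheses}

The exceptional set $Z$ cannot be omitted. For $P=X_1^3+3X_1$ and $z=2i$ the conditional expectation is $-(a_1-i)^{-2}(a_1+2i)^{-1}$. If $a_1$ has infinite spectrum, this is not of the form \eqref{eq:scalar}.

Theorem~\ref{thm:question}(i) needs a restriction on the linearization. One can always add a Jordan block to $C_1$ as a direct summand, extending the other $C_j$ and the vectors $u,v$ by zeros. The same block then appears in $HC_1$.

It also needs \eqref{eq:N}. The polynomial $X_2X_1X_2$ has the linearization $C_1=E_{23}$, $C_2=E_{12}+E_{31}$, $u=v=e_1$, with $\rank C_1=r=1$. For $a_2=0$ we have $H=I$, and $HC_1$ is nilpotent and nonzero. Formulas \eqref{eq:main} and \eqref{eq:scalar} hold without \eqref{eq:N}.

\end{document}
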